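\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\begin{document}
\title{Optimal Guarantees for Counterfactual Explanations under Generally-Occurring Model Change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Guarantees under Generally-Occurring Model Change}
\institute{}
\maketitle

\begin{abstract}
A counterfactual explanation tells a person how to obtain a favorable decision, and it is useful only if it survives the next update of the model. Xu and Wu introduced Generally-Occurring Model Change and proved a probabilistic guarantee for it, which involves an auxiliary sampling distribution and a density-ratio factor $\kappa$. In this paper, we first determine the exact worst-case probability that such a change invalidates a counterfactual. The resulting guarantee contains no $\kappa$, holds for all counterfactuals at once, cannot be improved at any point, and implies the earlier one with a strictly smaller failure probability. We then study certification from unlabeled data when the update may depend on those data. For the $\ell_1$, $\ell_2$ and Mahalanobis norms, the minimax number of samples for accuracy $\varepsilon$ and confidence $1-\alpha$ is of order $\varepsilon^{-2}\ln(1/(\alpha\varepsilon))$, independently of the dimension. For the $\ell_\infty$ norm, it grows at least linearly with the dimension.

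\keywords{Explainable Artificial Intelligence \and Counterfactual Explanation \and Model Change \and Sample Complexity}
\end{abstract}

\section{Introduction}
\subsection{Background}
Explainable artificial intelligence seeks to make automated decisions understandable to the people they affect. A counterfactual explanation does so by exhibiting a nearby input that receives the desired outcome \cite{wachter}. A rejected loan applicant, for example, learns what income would have led to approval.

Acting on such advice takes time, and the model may be retrained in the meantime. A provider therefore needs a guarantee that its advice will stay valid \cite{survey}. The guarantee should also be tight, since any slack forces users to make larger changes than necessary. This raises two questions. What is the strongest guarantee that a given assumption on the update permits? How many data are needed to compute it?

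\subsection{Related Works}
Sohini Upadhyay et al.\ \cite{roar} studied recourse under bounded changes of the parameters. Faisal Hamman et al.\ \cite{hamman,hamman2} constrained the predictions instead, through Naturally-Occurring Model Change, and derived a guarantee from Gaussian samples around the counterfactual. They also observed that a targeted update can invalidate a given counterfactual. The work closest to ours is that of Ao Xu and Tieru Wu \cite{xuwu}, who introduced Generally-Occurring Model Change and proved Theorem \ref{thm:old} below. They asked how its factor $\kappa$ should be understood or improved. We know of no later improvement of that theorem.

Other guarantees rest on other assumptions. Luca Marzari et al.\ \cite{marzari} and Ignacy St\k{e}pka et al.\ \cite{stepka} sample changed models. Jamie Duell and Xiuyi Fan \cite{duell} treat Bayesian updates, Bohdan Turbal et al.\ \cite{ellice} an ellipsoid of parameters, and Shahin Jabbari \cite{jabbari} a finite set of competing models. As Marcin Kostrzewa and Maciej Zi\k{e}ba \cite{kostrzewa} stress, a certificate for one kind of change need not say anything about another.

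Several of our tools are classical. Cones are the usual extremal Lipschitz functions \cite{mcshane}. The duality in Proposition \ref{prop:dual} is of a kind familiar from optimal recovery \cite{donoho} and from $\chi^2$-robust optimization \cite{duchi}. Our chaining argument follows ideas of Mark Rudelson \cite{rudelson}, Michel Talagrand \cite{talagrand}, Ramon van Handel \cite{vanhandel} and James Lee \cite{lee}, and Section \ref{sec:pfupper} explains what it adds.

\subsection{Our Paper's Contributions}
The paper is theoretical and contains three results.
\begin{enumerate}
\item We compute the exact worst-case invalidation probability under Generally-Occurring Model Change, for every original model, data distribution and counterfactual. This gives an optimal guarantee for all counterfactuals simultaneously, and a version that needs only unlabeled data (Theorem \ref{thm:main}).
\item We identify the role of $\kappa$, find the best sampling distribution, and deduce a strengthened form of the main theorem of \cite{xuwu} (Proposition \ref{prop:dual}).
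\item For updates that depend on the data used for certification, we prove a dimension-free guarantee and a matching lower bound, and we show that no such guarantee exists for the $\ell_\infty$ norm (Theorems \ref{thm:upper} and \ref{thm:lower}).
\end{enumerate}

\section{Preliminaries}
We largely keep the notation of \cite{xuwu}. The data distribution $\mu$ lives on $\mathcal X\subseteq\mathbb R^d$. We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$; in \cite{xuwu} it is Euclidean. Let $\mathcal M$ be the set of $\gamma$-Lipschitz functions $\mathcal X\to[0,1]$. As in \cite{hamman,xuwu}, $\gamma$ is taken large enough that the original model $m$, which is fixed throughout, belongs to $\mathcal M$. We write $a_+=\max\{a,0\}$ and, given points $X_1,\ldots,X_k$,
\[
\|f\|_\mu=\Big(\int f^2\,d\mu\Big)^{1/2},\qquad
\|f\|_k=\Big(\frac1k\sum_{i=1}^k f(X_i)^2\Big)^{1/2}.
\]
For a probability measure $\tilde\mu\ll\mu$, let $\kappa(\tilde\mu,\mu)=\|d\tilde\mu/d\mu\|_\mu$. By continuity, the random suprema below can be taken over countable sets, so they are measurable.

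\subsection{Counterfactual Explanations and Model Change}
A counterfactual is a point $x\in\mathcal X$ recommended to a rejected user. It is \emph{valid} for the updated model $M$ if $M(x)>1/2$. Our results do not depend on how $x$ is generated.

\begin{definition}[Generally-Occurring Model Change, \cite{xuwu}]\label{def:gomc}
Let $\delta,\nu>0$. A random model $M$ is a generally-occurring model change if, with $D=\|m-M\|_\mu$, the following hold.
\begin{enumerate}
\item Expectation condition: $\mathbb E D\le\delta$.
\item Subgaussian condition: $\ln\mathbb E e^{\lambda(D-\mathbb ED)}\le\lambda^2\nu^2/2$ for all $\lambda\in\mathbb R$.
\item Lipschitz condition: $M\in\mathcal M$.
\end{enumerate}
\end{definition}
The second condition is written in centered form, which is how \cite{xuwu} uses it.

\subsection{Concentration Inequalities}
We use three known facts. Throughout, $\sigma$ is uniform on $\{-1,1\}^k$.

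\paragraph{Kearns--Saul inequality \cite{ks,bk}.}
For $p\in(0,1)$, let
\[
K(p)=\frac{1-2p}{2\ln((1-p)/p)},\qquad K(1/2)=\frac14 .
\]
If $\xi$ is a Bernoulli variable with mean $p$, then
\begin{equation}\label{eq:ks}
\ln\mathbb Ee^{\lambda(\xi-p)}\le K(p)\lambda^2/2\qquad\text{for all }\lambda\in\mathbb R .
\end{equation}
No smaller constant works. Indeed, equality holds at $\lambda=2\ln((1-p)/p)$, and for $p=1/2$ the constant is the variance.

\paragraph{Hoeffding's inequalities \cite{hoeffding}.}
Let $\bar Y$ be the average of $k$ i.i.d.\ variables in $[0,1]$ with mean $p$, and let $\mathrm{kl}(y,p)=y\ln\frac yp+(1-y)\ln\frac{1-y}{1-p}$. For $p<y\le1$,
\begin{equation}\label{eq:hoef}
\Pr(\bar Y\ge y)\le e^{-k\,\mathrm{kl}(y,p)}\le e^{-2k(y-p)^2}.
\end{equation}
For $b\in\mathbb R^k$ and $\lambda>0$,
\begin{equation}\label{eq:rad}
\Pr\big(|\langle\sigma,b\rangle|>\|b\|_2\sqrt{2\lambda}\big)\le2e^{-\lambda}.
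\end{equation}

\paragraph{Convex concentration \cite[Theorem 6.10]{blm}.}
Let $Y=\sup_{b}|\langle\sigma,b\rangle|$, where $b$ ranges over a set of vectors with $\|b\|_2\le R$. For $\lambda>0$,
\begin{equation}\label{eq:convex}
\Pr\big(Y>\mathbb EY+R\sqrt{8\lambda}\big)\le e^{-\lambda}.
\end{equation}

\section{Main Results}
\subsection{Invalidation Distance}
A Lipschitz model that is low at $x$ must also be low near $x$. The following definition measures how much this forces it to differ from $m$ on the data.

\begin{definition}[Invalidation Distance, Main Concept]\label{def:rho}
For $x\in\mathcal X$ and $t\in[0,1]$, let
\[
f_{x,t}(y)=\big(m(y)-t-\gamma\|x-y\|\big)_+ .
\]
The invalidation distance and the certified score at radius $r\ge0$ are
\[
\rho(x,t)=\|f_{x,t}\|_\mu,\qquad S_r(x)=\min\{t\in[0,1]:\rho(x,t)\le r\}.
\]
Their empirical versions $\hat\rho$ and $\hat S_r$ are defined with $\|\cdot\|_k$ in place of $\|\cdot\|_\mu$.
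\end{definition}
The function $t\mapsto\rho(x,t)$ is continuous and nonincreasing, is strictly decreasing while positive, and vanishes at $t=1$. In particular, the minimum exists.

We need one more function to convert distances into probabilities. With $y=p^2/(1-p)^2$, we have
\[
\frac{(1-p)^2}{K(p)}=\frac{\ln y}{y-1}=\int_0^1\frac{ds}{1+s(y-1)} ,
\]
which decreases strictly from $\infty$ to $0$ as $p$ runs through $(0,1)$. For $\ell>0$, let $\beta(\ell)$ be the unique $p$ with $(1-p)^2/K(p)=\ell^2$. Define
\[
\Pi(r)=\begin{cases}1,&0\le r\le\delta,\\[2pt]
\min\Big\{\dfrac\delta r,\ \beta\Big(\dfrac{r-\delta}{\nu}\Big)\Big\},&r>\delta.\end{cases}
\]
This function is strictly decreasing on $[\delta,\infty)$. Take $p=\beta(\ell)$ and $\lambda=(1-p)/K(p)$ in Equation (\ref{eq:ks}). Since $pe^{\lambda(1-p)}<\mathbb Ee^{\lambda(\xi-p)}$, we obtain
\begin{equation}\label{eq:pi}
\Pi(\delta+\ell\nu)\le\beta(\ell)<e^{-\ell^2/2}.
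\end{equation}

\subsection{Probabilistic Guarantee}
Write $Z_x(y)=m(y)-\gamma\|x-y\|$. In this notation, the guarantee of Xu and Wu reads as follows.

\begin{theorem}[Guarantee by Local Sampling, \cite{xuwu}]\label{thm:old}
Let the norm be Euclidean, let $M$ be a generally-occurring model change, and let $X_1,\ldots,X_k$ be i.i.d.\ with law $\tilde\mu\ll\mu$, independent of $M$. For $x\in\mathcal X$, $\varepsilon,\ell>0$ and $r=\delta+\ell\nu$,
\begin{equation}\label{eq:old}
\Pr\Big(M(x)\le\frac1k\sum_{i=1}^kZ_x(X_i)-r\kappa(\tilde\mu,\mu)-\varepsilon\Big)\le2e^{-k\varepsilon^2/2}+e^{-\ell^2/2}.
\end{equation}
\end{theorem}

Our main theorem gives the exact answer under the same hypotheses on $M$.

\begin{theorem}[Optimal Guarantee, Main Theorem]\label{thm:main}
For any norm and any $m,\mu,\delta,\nu$, the following statements hold.
\begin{enumerate}[(a)]
\item For every generally-occurring model change and every $r>0$,
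\[
\Pr\big(\exists x\in\mathcal X:\ M(x)<S_r(x)\big)\le\Pi(r).
\]
\item For all $x\in\mathcal X$ and $t\in[0,1]$,
\[
\max_M\ \Pr\big(M(x)\le t\big)=\Pi\big(\rho(x,t)\big),
\]
where the maximum is over all generally-occurring model changes. In particular, if $r>\delta$ and $S_r(x)<t\le1$, then one of them satisfies $\Pr(M(x)<t)>\Pi(r)$.
\item Let $X_1,\ldots,X_k$ be i.i.d.\ with law $\mu$, independent of the generally-occurring model change $M$. For all $r,\varepsilon>0$,
\[
\Pr\big(\exists x\in\mathcal X:\ M(x)<\hat S_{r+\varepsilon}(x)\big)\le\Pi(r)+e^{-2k\varepsilon^2}.
\]
\end{enumerate}
\end{theorem}

The next statement connects the two theorems.

\begin{proposition}[The Role of $\kappa$]\label{prop:dual}
For $x\in\mathcal X$ and $r>0$,
\begin{equation}\label{eq:dual}
S_r(x)=\Big(\sup_{\tilde\mu\ll\mu}\big\{\mathbb E_{\tilde\mu}Z_x-r\kappa(\tilde\mu,\mu)\big\}\Big)_+ .
\end{equation}
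If $t=S_r(x)>0$, the supremum is attained when $d\tilde\mu/d\mu$ is proportional to $f_{x,t}$. Moreover, the probability in Equation (\ref{eq:old}) is at most
\[
e^{-2k\varepsilon^2}+\min\Big\{\frac{\delta}{\delta+\ell\nu},\ \beta(\ell)\Big\},
\]
for any norm, and even if $M$ depends on the $X_i$.
\end{proposition}

\textbf{Theorems Comparison.} The improvement over Theorem \ref{thm:old} has three parts.
\begin{enumerate}[i.]
\item For the very event in Equation (\ref{eq:old}), both terms of the bound become strictly smaller, by Proposition \ref{prop:dual} and Equation (\ref{eq:pi}).
\item As $k\to\infty$ and $\varepsilon\to0$, the threshold in Theorem \ref{thm:old} tends to the expression in braces in Equation (\ref{eq:dual}). Thus $\tilde\mu$ is a dual variable, and $r\kappa$ is its price. The score $S_r(x)$ is at least as large as each of these limits, and by part (b) it cannot be raised at any point.
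\item Theorem \ref{thm:old} requires the value of $\kappa$, which depends on $\mu$, and its best $\tilde\mu$ varies with $x$. Part (c) requires only one unlabeled dataset. We may issue any counterfactuals with $\hat\rho(x,1/2)>r+\varepsilon$, even ones chosen by optimizing on that dataset, and all of them stay valid with probability at least $1-\Pi(r)-e^{-2k\varepsilon^2}$. Note that here $\varepsilon$ enlarges the radius, whereas in Equation (\ref{eq:old}) it lowers the threshold.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}}
We begin with three lemmas.

\begin{lemma}[Cheapest Invalidation]\label{lem:cone}
For $x\in\mathcal X$ and $t\in[0,1]$,
\[
\rho(x,t)=\min\{\|m-g\|_\mu:\ g\in\mathcal M,\ g(x)\le t\},
\]
and $g=m-f_{x,t}$ is a minimizer. Consequently, $S_r(x)$ is the minimum of $g(x)$ over all $g\in\mathcal M$ with $\|m-g\|_\mu\le r$. The same holds for $\hat\rho$, $\hat S_r$ and $\|\cdot\|_k$.
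\end{lemma}
\begin{proof}
If $g\in\mathcal M$ and $g(x)\le t$, then $g(y)\le t+\gamma\|x-y\|$ for all $y$. Hence $|m-g|\ge f_{x,t}$ pointwise. Conversely,
\[
m(y)-f_{x,t}(y)=\min\{m(y),\ t+\gamma\|x-y\|\}
\]
is $\gamma$-Lipschitz, takes values in $[0,1]$, and is at most $t$ at $y=x$. \qed
\end{proof}

\begin{lemma}[Exact Tail]\label{lem:tail}
Let $r>\delta$. If a random variable $D\ge0$ satisfies the first two conditions of Definition \ref{def:gomc}, then $\Pr(D\ge r)\le\Pi(r)$. Equality holds for some such $D$ with values in $[0,r]$.
\end{lemma}
\begin{proof}
Let $\xi=\mathbb I(D\ge r)$ and $p=\mathbb E\xi$. We may assume $p>0$. Markov's inequality gives $p\le\delta/r<1$. The variable $\mathbb E[D-\mathbb ED\mid\xi]$ is a centered function of $\xi$, so it equals $c(\xi-p)$, where
\[
c(1-p)=\mathbb E[D\mid\xi=1]-\mathbb ED\ge r-\delta .
\]
By Jensen's inequality, $\ln\mathbb Ee^{\lambda c(\xi-p)}\le\lambda^2\nu^2/2$ for all $\lambda$. As $K(p)$ is optimal in Equation (\ref{eq:ks}), we get $c^2K(p)\le\nu^2$. Therefore $(1-p)^2/K(p)\ge(r-\delta)^2/\nu^2$, which means $p\le\beta((r-\delta)/\nu)$.

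For equality, put $p=\Pi(r)$ and $b=(\delta-pr)/(1-p)\in[0,r)$. Let $D=r$ with probability $p$, and $D=b$ otherwise. Then $\mathbb ED=\delta$ and $r-b=(r-\delta)/(1-p)$. Since $p\le\beta((r-\delta)/\nu)$, we have $(r-b)^2K(p)\le\nu^2$. The subgaussian condition follows from Equation (\ref{eq:ks}). \qed
\end{proof}

The third lemma is Okamoto's binomial inequality \cite{okamoto}, stated for bounded variables.

\begin{lemma}[Deviation Bound]\label{lem:dev}
Let $g:\mathcal X\to[-1,1]$ be fixed, and let the $X_i$ be i.i.d.\ with law $\mu$. Then $\Pr(\|g\|_k>\|g\|_\mu+\varepsilon)\le e^{-2k\varepsilon^2}$ for all $\varepsilon>0$.
\end{lemma}
\begin{proof}
Put $p=\|g\|_\mu^2$ and $y=(\sqrt p+\varepsilon)^2$. The event is null unless $p>0$ and $y<1$. Using $\ln s\ge1-1/s$ twice, we find
\[
\mathrm{kl}(y,p)\ge y\ln\frac yp-y+p=\int_p^y2\ln\sqrt{\frac sp}\,ds\ge\int_p^y2\Big(1-\sqrt{\frac ps}\Big)ds=2\varepsilon^2 .
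\]
Now apply Equation (\ref{eq:hoef}) to the variables $g(X_i)^2$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
(a) By Lemma \ref{lem:cone}, the event implies $D>r$. By Lemma \ref{lem:tail}, this has probability at most $\Pi(r)$.

(b) Write $\rho=\rho(x,t)$. The event $M(x)\le t$ implies $D\ge\rho$, which gives the upper bound. If $\rho\le\delta$, the deterministic model $M=m-f_{x,t}$ is generally-occurring and attains it. If $\rho>\delta$, take the extremal $D$ of Lemma \ref{lem:tail} for $r=\rho$, and set
\[
M=m-\frac D\rho\,f_{x,t}.
\]
This is a convex combination of $m$ and $m-f_{x,t}$, so it lies in $\mathcal M$. Also $\|m-M\|_\mu=D$, so $M$ is generally-occurring. With probability $\Pi(\rho)$ we have $D=\rho$, and then $M(x)\le t$.

For the last assertion, choose $t'$ with $S_r(x)<t'<t$. Then $\rho(x,t')<r$, so the maximizer for $(x,t')$ satisfies $\Pr(M(x)<t)\ge\Pi(\rho(x,t'))>\Pi(r)$.

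(c) By the empirical form of Lemma \ref{lem:cone}, the event implies $\|m-M\|_k>r+\varepsilon$. Hence $D>r$ or $\|m-M\|_k>D+\varepsilon$. The first case has probability at most $\Pi(r)$. The second has probability at most $e^{-2k\varepsilon^2}$, by Lemma \ref{lem:dev} applied conditionally on $M$. \qed
\end{proof}

\begin{proof}[of Proposition \ref{prop:dual}]
Let $t=S_r(x)$. Only distributions with $\kappa<\infty$ matter. Since $t\ge0$, we have $(Z_x)_+\le t+f_{x,t}$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:weak}
\mathbb E_{\tilde\mu}(Z_x)_+\le t+\rho(x,t)\kappa(\tilde\mu,\mu)\le S_r(x)+r\kappa(\tilde\mu,\mu).
\end{equation}
This proves ``$\ge$'' in Equation (\ref{eq:dual}), and equality when $t=0$. If $t>0$, then $\rho(x,t)=r$ by continuity. Let $a=\int f_{x,t}\,d\mu>0$ and $d\tilde\mu=a^{-1}f_{x,t}\,d\mu$. Then $\kappa(\tilde\mu,\mu)=r/a$ and $\mathbb E_{\tilde\mu}Z_x=t+r^2/a$, so the value $t$ is attained.

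Finally, suppose that $D\le r$ and the event in Equation (\ref{eq:old}) occurs. Then $M(x)\ge S_r(x)$, and Equation (\ref{eq:weak}) yields
\[
\frac1k\sum_{i=1}^k\big(Z_x(X_i)\big)_+\ge S_r(x)+r\kappa(\tilde\mu,\mu)+\varepsilon\ge\mathbb E_{\tilde\mu}(Z_x)_++\varepsilon .
\]
As $0\le(Z_x)_+\le1$, this has probability at most $e^{-2k\varepsilon^2}$ by Equation (\ref{eq:hoef}). It remains to add $\Pr(D>r)\le\Pi(r)$. \qed
\end{proof}

\section{Case Study: Data-Dependent Update Problem}
\subsection{Problem Setting and Assumptions}
Theorem \ref{thm:main}(c) needs the update to be independent of the sample $X_1,\ldots,X_k$. This fails if the sample is later labeled and used for retraining, or if the provider chooses the update after seeing the counterfactuals it has issued. The certificate must then hold against all nearby models at once. We also want it to accept the counterfactuals that really are robust. In this section, the $X_i$ are i.i.d.\ with the unknown law $\mu$.

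\begin{definition}[Certifier]\label{def:cert}
Fix $\mathcal X$, the norm, $\gamma$ and $m$. An $(r,\varepsilon,\alpha)$-certifier is a possibly randomized rule that maps $X_1,\ldots,X_k$ to a set $A\subseteq\mathcal X$ and satisfies the following for every $\mu$.
\begin{enumerate}
\item Soundness. With probability at least $1-\alpha$, every $x\in A$ is valid for every $g\in\mathcal M$ with $\|m-g\|_\mu\le r$.
\item Completeness. If $\rho(x,1/2)\ge r+\varepsilon$, then $\Pr(x\in A)\ge1/2$.
\end{enumerate}
\end{definition}
By Lemma \ref{lem:cone}, the event in the soundness condition says that $\rho(x,1/2)>r$ for all $x\in A$. Our upper bound uses a single assumption.

\paragraph{Assumption 1.}
There is a map $\Phi$ from $\mathcal X$ to a real Hilbert space such that $\langle\Phi(x),\Phi(y)\rangle=e^{-\gamma\|x-y\|}$ for all $x,y\in\mathcal X$.

\medskip
It covers the $\ell_1$, $\ell_2$ and Mahalanobis norms, which are the usual choices for counterfactuals.

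\begin{proposition}
Assumption 1 holds if $\|u\|=\|\Gamma u\|_p$, where $1\le p\le2$ and $\Gamma$ is an invertible matrix.
\end{proposition}
\begin{proof}
Schoenberg \cite{schoenberg} proved that $u\mapsto e^{-\|u\|_p}$ is positive definite on $\mathbb R^d$ for $1\le p\le2$. Applying this to the points $\gamma\Gamma x$ shows that $e^{-\gamma\|x-y\|}$ is a positive semidefinite kernel. Let $\Phi$ be its feature map. \qed
\end{proof}

\subsection{Theoretical Results}
\begin{theorem}[Dimension-Free Guarantee]\label{thm:upper}
Under Assumption 1, let $\alpha\in(0,1)$ and
\[
\varepsilon_k=C\sqrt{\frac{\ln(4k/\alpha)}{k}},\qquad C=2\cdot10^5 .
\]
With probability at least $1-\alpha$,
\begin{equation}\label{eq:unif}
\sup_{x\in\mathcal X,\ t\in[0,1]}|\hat\rho(x,t)-\rho(x,t)|\le\varepsilon_k ,
\end{equation}
and hence $S_{r+2\varepsilon_k}(x)\le\hat S_{r+\varepsilon_k}(x)\le S_r(x)$ for all $x$ and all $r\ge0$. In particular, every generally-occurring model change, however it depends on the sample, satisfies
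\[
\Pr\big(\exists x\in\mathcal X:\ M(x)<\hat S_{r+\varepsilon_k}(x)\big)\le\Pi(r)+\alpha .
\]
\end{theorem}
The error $\varepsilon_k$ does not depend on $d$, $\gamma$, $m$, $\mu$ or the diameter of $\mathcal X$. The next theorem shows that its order is optimal, logarithm included, and that Assumption 1 cannot be dropped.

\begin{theorem}[Sample Complexity]\label{thm:lower}
Let $0<\varepsilon\le1/32$ and $0<\alpha\le1/4$.
\begin{enumerate}[(a)]
\item Under Assumption 1, for every $r\ge0$ there is an $(r,\varepsilon,\alpha)$-certifier with $k=O\big(\varepsilon^{-2}\ln\frac1{\alpha\varepsilon}\big)$, where the implied constant is absolute.
\item For $\mathcal X=\mathbb R$ and $\gamma=1$, there are $m$ and $r$ such that every $(r,\varepsilon,\alpha)$-certifier has $k\ge\frac1{100}\varepsilon^{-2}\ln\frac1{\alpha\varepsilon}$.
\item For $\mathcal X=\mathbb R^d$ with the $\ell_\infty$ norm and $\gamma=1$, there are $m$ and $r$ such that every $(r,\varepsilon,\alpha)$-certifier has $k\ge(d-12)/(8192\,\varepsilon^2)$.
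\end{enumerate}
\end{theorem}
Part (b) carries over to any normed space by taking $\mathcal X$ to be a line. In Theorem \ref{thm:main}(c), by contrast, $k=O(\varepsilon^{-2}\ln(1/\alpha))$ makes the sampling term at most $\alpha$ for every norm. The extra $\ln(1/\varepsilon)$ in (b) and the factor $d$ in (c) are thus the cost of letting the update depend on the data.

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pfupper}
Assumption 1 turns $f_{x,t}(y)$ into a Lipschitz function of an inner product. The main step is therefore the following inequality.

\begin{lemma}[Chaining Bound]\label{lem:chain}
Let $a_1,\ldots,a_k$ be unit vectors in a Hilbert space $H$ with closed unit ball $B$. Let $\phi_1,\ldots,\phi_k:\mathbb R\to[0,\infty)$ be $1$-Lipschitz, and put $q_i(v)=\phi_i(\langle v,a_i\rangle)^2$. Let $R>0$, and let $T\subseteq B$ be a nonempty set on which $\max_iq_i\le1$ and $\sum_iq_i\le R^2$. Then
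\[
\mathbb E\sup_{v\in T}\Big|\sum_{i=1}^k\sigma_iq_i(v)\Big|\le17000\,R\sqrt{\ln(ek)} .
\]
\end{lemma}
For $\phi_i(s)=|s|$, this is Rudelson's inequality \cite{rudelson}, which Lee extended to sums of squared norms \cite[Lemma 2.12]{lee}. For general Lipschitz $\phi_i$, Lee's Lemma 2.6 gives order $R\ln k$, and the smooth-loss bound of \cite{sst} gives order $R\ln^{3/2}k$. Neither would match Theorem \ref{thm:lower}(b). As in \cite{talagrand,vanhandel,lee}, we use weighted norms and let the squared norms of minimum-norm points telescope. To handle nonconvex $\phi_i$, we take as weights their minima over nested convex sets, and we discard the coordinates whose weight is small.

\begin{proof}
By projecting $T$, we may assume that $H$ is the span of the $a_i$. Let $G$ be a standard Gaussian vector in $H$, and put $L=\ln(ek)$ and $\tau_j=10^{-j}$.

\emph{Step 1: cells and their norms.}
A \emph{cell} is a compact convex set $Q\subseteq B$ that meets $T$. Let $h(Q)$ be its point of least Hilbert norm. Convexity gives $\langle u-h(Q),h(Q)\rangle\ge0$ for $u\in Q$, so
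\begin{equation}\label{eq:pyth}
\|u-h(Q)\|_H^2\le\|u\|_H^2-\|h(Q)\|_H^2\qquad(u\in Q).
\end{equation}
Let $w_i(Q)=\min_{u\in Q}\phi_i(\langle u,a_i\rangle)$, and define a norm on $H$ by
\[
|u|_Q=\max\Big\{\frac{\max_i|\langle u,a_i\rangle|}{\sqrt L},\ \frac1R\Big(\sum_iw_i(Q)^2\langle u,a_i\rangle^2\Big)^{1/2}\Big\}.
\]
If $Q'\subseteq Q$, then $|\cdot|_Q\le|\cdot|_{Q'}$. Since $Q$ meets $T$, we have $\sum_iw_i(Q)^2\le R^2$. The Gaussian tail bound $\Pr(|\langle G,a_i\rangle|\ge s)\le e^{-s^2/2}$ and Markov's inequality now give
\begin{equation}\label{eq:half}
\Pr(|G|_Q\ge2)\le ke^{-2L}+\frac14\le\frac12 .
\end{equation}

\emph{Step 2: weighted nets.}
This step is a weighted form of the standard proof of the dual Sudakov inequality. Fix a cell $Q$ and $\tau>0$, and write $h=h(Q)$. Select points of $Q$ one at a time. Each new point minimizes $\|c-h\|_H$ among the $c\in Q$ at $|\cdot|_Q$-distance at least $4\tau$ from all earlier points. By compactness, this ends with a finite set $\mathcal N(Q,\tau)$, which we fix. For $u\in Q$, the first selected point $c$ with $|u-c|_Q<4\tau$ was chosen while $u$ was still eligible. Thus
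\begin{equation}\label{eq:net}
|u-c|_Q<4\tau\qquad\text{and}\qquad\|c-h\|_H\le\|u-h\|_H .
\end{equation}
Let $U=\{u:|u|_Q<2\}$. The sets $c+\tau U$, $c\in\mathcal N(Q,\tau)$, are disjoint. With $z=(c-h)/\tau$, the symmetry of $U$ and Equation (\ref{eq:half}) give
\[
\Pr(h+\tau G\in c+\tau U)=e^{-\|z\|_H^2/2}\,\mathbb E\big[\cosh\langle z,G\rangle\,\mathbb I(G\in U)\big]\ge\frac12e^{-\|z\|_H^2/2}.
\]
Summing over $c$, we obtain
\begin{equation}\label{eq:kraft}
\sum_{c\in\mathcal N(Q,\tau)}\exp\Big(-\frac{\|c-h\|_H^2}{2\tau^2}\Big)\le2 .
\end{equation}

\emph{Step 3: the chain.}
To each $v\in T$ we attach cells $B=Q_0\supseteq Q_1\supseteq\cdots$ containing $v$. Write $h_j=h(Q_j)$ and $|\cdot|_j=|\cdot|_{Q_j}$. Given $Q_j$, let $u_j$ be the point of least Hilbert norm in $\{u\in Q_j:|u-v|_j\le\tau_j\}$. Let $c_j\in\mathcal N(Q_j,\tau_j)$ be the point that Equation (\ref{eq:net}) assigns to $u_j$, and set
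\[
Q_{j+1}=\{u\in Q_j:|u-c_j|_j\le5\tau_j\},\qquad s_j=\|c_j-h_j\|_H .
\]
Then $v\in Q_{j+1}$. Call $(c_0,\ldots,c_j)$ a \emph{path} if it arises from some $v\in T$. A path determines $Q_0,\ldots,Q_{j+1}$ and $s_0,\ldots,s_j$ without further reference to $v$.

Every $u\in Q_{j+2}$ satisfies $|u-v|_j\le|u-v|_{j+1}\le10\tau_{j+1}=\tau_j$. Hence $\|u_j\|_H\le\|h_{j+2}\|_H$. Equations (\ref{eq:pyth}) and (\ref{eq:net}) give $s_j^2\le\|h_{j+2}\|_H^2-\|h_j\|_H^2$, and so $\sum_js_j^2\le2$. Define the cost of a path by
\[
\Lambda_j=2(j+1)+\sum_{l=0}^j\frac{s_l^2}{2\tau_l^2}.
\]
Along the chain of any $v$,
\begin{equation}\label{eq:cost}
\sum_{j\ge0}\tau_j^2\Lambda_j\le2\Big(\frac{100}{99}\Big)^2+\frac{100}{99}\le4 .
\end{equation}
Applying Equation (\ref{eq:kraft}) once at each level also gives
\begin{equation}\label{eq:total}
\sum_{j\ge0}\ \sum_{\text{paths }(c_0,\ldots,c_j)}e^{-\Lambda_j}\le\sum_{j\ge0}(2e^{-2})^{j+1}<\frac12 .
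\end{equation}

\emph{Step 4: approximation.}
Put $b_j=100\tau_j\sqrt L$. For $u,u'\in Q_j$ and every $i$, we have $|\langle u-u',a_i\rangle|\le b_j$. This is clear for $j=0$, and for $j\ge1$ it follows from $|u-u'|_{j-1}\le10\tau_{j-1}$. Therefore
\begin{equation}\label{eq:osc}
\phi_i(\langle u,a_i\rangle)\le w_i(Q_j)+b_j\qquad(u\in Q_j).
\end{equation}
Define $q^j\in\mathbb R^k$ by
\[
q^j_i=q_i(c_j)\,\mathbb I\big(w_i(Q_j)\ge b_j\big).
\]
This vector depends only on the path $(c_0,\ldots,c_j)$. Moreover $q^0=0$, because $w_i(Q_0)\le1<b_0$.

Write $y_i=\phi_i(\langle v,a_i\rangle)$. If $w_i(Q_j)\ge b_j$, then Equation (\ref{eq:osc}) bounds both $y_i$ and $\phi_i(\langle c_j,a_i\rangle)$ by $2w_i(Q_j)$. In that case
\[
|q_i(v)-q_i^j|\le4w_i(Q_j)\,|\langle v-c_j,a_i\rangle| .
\]
Otherwise $y_i<2b_j$ and $|q_i(v)-q_i^j|=y_i^2$. Since $|v-c_j|_j\le5\tau_j$, it follows that
\[
\|q(v)-q^j\|_2^2\le E_j^2:=400R^2\tau_j^2+\sum_iy_i^4\,\mathbb I(y_i<2b_j).
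\]
The numbers $E_j$ are nonincreasing. Let $J=\lceil\frac12\log_{10}k\rceil$, so that $\sqrt k\le1/\tau_J$ and $J+1\le2L$. For $y_i>0$, the condition $y_i<2b_j$ means $\tau_j^{-2}<40000L/y_i^2$. Summing a geometric series for each $i$, we get
\begin{equation}\label{eq:err}
\sum_{j=0}^J\frac{E_j^2}{\tau_j^2}\le800R^2L+\frac{100}{99}\cdot40000L\sum_iy_i^2\le205^2R^2L .
\end{equation}

\emph{Step 5: summation.}
Let $\lambda>0$. By Equations (\ref{eq:rad}) and (\ref{eq:total}), with probability at least $1-e^{-\lambda}$, all paths with $j\ge1$ satisfy
\[
|\langle\sigma,q^j-q^{j-1}\rangle|\le\|q^j-q^{j-1}\|_2\sqrt{2(\Lambda_j+\lambda)} .
\]
Along the chain of $v$, we have $\|q^j-q^{j-1}\|_2\le2E_{j-1}$ and $\Lambda_j+\lambda\le(1+\lambda)\Lambda_j$. On this event, every $v\in T$ therefore satisfies
\begin{align*}
|\langle\sigma,q(v)\rangle|
&\le\sqrt k\,E_J+20\sqrt{2(1+\lambda)}\sum_{j=1}^J\frac{E_{j-1}}{\tau_{j-1}}\cdot\tau_j\sqrt{\Lambda_j}\\
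&\le\big(205+8200\sqrt{2(1+\lambda)}\big)R\sqrt L ,
\end{align*}
by the Cauchy--Schwarz inequality and Equations (\ref{eq:cost}) and (\ref{eq:err}). Since $\int_0^\infty\sqrt{2(1+\lambda)}\,e^{-\lambda}d\lambda\le2$, the expected supremum is at most $16605R\sqrt L$. \qed
\end{proof}

We now deduce the theorem by the classical ghost-sample argument.

\begin{proof}[of Theorem \ref{thm:upper}]
Let $f$ range over the functions $f_{x,t}$, which take values in $[0,1]$. For a fixed $f$ with $\|f\|_\mu>0$,
\[
\mathbb E\big(\|f\|_k-\|f\|_\mu\big)^2\le\frac{\mathbb E(\|f\|_k^2-\|f\|_\mu^2)^2}{\|f\|_\mu^2}\le\frac{\int f^4d\mu}{k\|f\|_\mu^2}\le\frac1k .
\]
The left side is zero if $\|f\|_\mu=0$. Hence $|\|f\|_k-\|f\|_\mu|\le\sqrt{2/k}$ with probability at least $1/2$.

Let $X_1',\ldots,X_k'$ be an independent copy of the sample, with empirical norm $\|\cdot\|_k'$. Let $W$ be the supremum in Equation (\ref{eq:unif}), and let $W'=\sup_f|\|f\|_k-\|f\|_k'|$. When $W>s+\sqrt{2/k}$, choose a function $f$ witnessing this, and apply the preceding bound to the second sample. This shows
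\begin{equation}\label{eq:ghost}
\Pr\big(W>s+\sqrt{2/k}\big)\le2\Pr(W'>s)\qquad(s>0).
\end{equation}

Put $R_f^2=\sum_i(f(X_i)^2+f(X_i')^2)$ and, with the convention $0/0=0$,
\[
V(\sigma)=\sup_f\frac1{R_f}\Big|\sum_i\sigma_i\big(f(X_i)^2-f(X_i')^2\big)\Big| .
\]
From $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{a+b}$ we get $\sqrt k\,W'\le V(1,\ldots,1)$. Exchanging $X_i$ and $X_i'$ preserves every $R_f$ and the joint law of the samples. So $V(1,\ldots,1)$ has the same law as $V(\sigma)$, with $\sigma$ independent of the samples.

Condition on both samples. Let $a_i=\Phi(X_i)$, which is a unit vector, and define
\[
\phi_i(s)=e^{-1}\ln\max\{1,\ e^{m(X_i)}s\}.
\]
This function is nonnegative, and it is $1$-Lipschitz because $m\le1$. For $v=e^{-t}\Phi(x)\in B$, Assumption 1 gives
\[
\phi_i(\langle v,a_i\rangle)=e^{-1}f_{x,t}(X_i).
\]
For $R>0$, let $Y_R=\sup_{f:R_f\le R}|\sum_i\sigma_if(X_i)^2|$, and define $Y_R'$ likewise from the second sample. Lemma \ref{lem:chain}, with $R/e$ in place of $R$, gives $\mathbb E_\sigma Y_R\le17000\,eR\sqrt{\ln(ek)}$. Also $\sum_if(X_i)^4\le R^2$ whenever $R_f\le R$. The same bounds hold for the second sample.

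Take $\lambda=\ln(4k/\alpha)\ge\ln(ek)$. By Equation (\ref{eq:convex}) and a union bound, with probability at least $1-2ke^{-\lambda}=1-\alpha/2$,
\[
\max\{Y_R,Y_R'\}\le(17000e+\sqrt8)R\sqrt\lambda\qquad\text{for all }R\in\{2,4,\ldots,2^k\}.
\]
A function with $R_f\le1$ contributes at most $1$ to $V(\sigma)$. Any other has $R/2<R_f\le R$ for one of these $R$, because $R_f\le\sqrt{2k}\le2^k$. On this event, therefore, $V(\sigma)\le4(17000e+\sqrt8)\sqrt\lambda$. Since $4(17000e+\sqrt8)+\sqrt2<C$, Equation (\ref{eq:ghost}) proves Equation (\ref{eq:unif}).

Under Equation (\ref{eq:unif}), $\rho(x,t)\le r$ implies $\hat\rho(x,t)\le r+\varepsilon_k$, which in turn implies $\rho(x,t)\le r+2\varepsilon_k$. This gives the inequalities between the scores. The final assertion then follows from Theorem \ref{thm:main}(a) by a union bound, which needs no independence. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
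Both lower bounds rest on a standard change-of-measure argument.

\begin{lemma}[Testing Bound]\label{lem:test}
Let $\alpha\le1/4$, let $x_1,\ldots,x_N\in\mathcal X$, and let $\mu_0,\ldots,\mu_N$ be distributions with $\mu_j\ll\mu_0$ and $\kappa(\mu_j,\mu_0)^2\le1+\chi$. Suppose that, under each $\mu_j$ with $0\le j\le N$, we have $\rho(x_l,1/2)\ge r+\varepsilon$ if $l=j$ and $\rho(x_l,1/2)\le r$ if $l\ne j$. Then every $(r,\varepsilon,\alpha)$-certifier has $k\chi\ge\ln(N/(16\alpha))$.
\end{lemma}
\begin{proof}
Let $P_j$ denote probability under $\mu_j$. For $j\ge1$, let $F_j$ be the event $A\cap\{x_1,\ldots,x_N\}=\{x_j\}$. Completeness and soundness give $P_j(F_j)\ge1/2-\alpha\ge1/4$. The events $F_j$ are disjoint, and each violates soundness under $\mu_0$. So $P_0(F_j)\le\alpha/N$ for some $j$. For this $j$, the Cauchy--Schwarz inequality gives
\[
\frac1{16}\le P_j(F_j)^2\le\kappa(\mu_j,\mu_0)^{2k}P_0(F_j)\le\frac{\alpha e^{k\chi}}N ,
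\]
which is the claim. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:lower}]
(a) Let $A=\{x:\hat\rho(x,1/2)>r+\varepsilon/2\}$. By Equation (\ref{eq:unif}), this rule is sound and complete once $\varepsilon_k\le\varepsilon/3$. That holds for some $k=O(\varepsilon^{-2}\ln\frac1{\alpha\varepsilon})$.

(b) Take $m(y)=\min\{1,y_+\}$ and $r=\varepsilon$. Put $p=4\varepsilon^2\le1/256$ and $N=\lfloor1/(2p)\rfloor\ge1/(16\varepsilon^2)$, and let $x_j=j$. Let $\mu_0$ give mass $p$ to each of $1,\ldots,N$, and the remaining mass, which is at least $1/2$, to $0$. Obtain $\mu_j$ from $\mu_0$ by moving mass $3p$ from $0$ to $j$.

Under each of these distributions $\mu$, we have $\rho(x_l,1/2)=\frac12\sqrt{\mu(\{l\})}$. This equals $2\varepsilon$ if $\mu=\mu_l$, and $\varepsilon$ otherwise. Moreover,
\[
\kappa(\mu_j,\mu_0)^2-1\le9p+18p^2\le40\varepsilon^2 .
\]
Since $\varepsilon\le1/32$, we have $256\varepsilon^2\le\varepsilon^{2/5}$. Lemma \ref{lem:test} now gives
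\[
40\varepsilon^2k\ge\ln\frac1{256\alpha\varepsilon^2}\ge\frac25\ln\frac1{\alpha\varepsilon}.
\]

(c) Take $m(y)=\min\{1,(2-\|y\|_\infty)_+\}$, $\theta=32\varepsilon\le1$ and $r=\frac14\sqrt{1/2+\theta/4}$. Let $\Sigma\subseteq\{-1,1\}^d$ be a maximal set with $\langle s,s'\rangle\le d/2$ for all distinct $s,s'\in\Sigma$. By Equation (\ref{eq:hoef}), a given sign vector has inner product above $d/2$ with at most $2^de^{-d/8}$ sign vectors. Hence $|\Sigma|\ge e^{d/8}$.

Let $\mathbf e_1,\ldots,\mathbf e_d$ be the standard basis, and let $\mu_0$ be uniform on the $2d$ points $\pm\mathbf e_i/2$. For $s\in\Sigma$, put $x_s=s/4$, and let $\mu_s$ give mass $(1\pm\theta)/(2d)$ to $\pm s_i\mathbf e_i/2$. Then $\kappa(\mu_s,\mu_0)^2=1+\theta^2$.

The point $x_s$ is at distance $1/4$ from $s_i\mathbf e_i/2$ and at distance $3/4$ from $-s_i\mathbf e_i/2$. So $f_{x_s,1/2}$ equals $1/4$ at the former point and $0$ at the latter. Under $\mu_0$, this gives $\rho(x_s,1/2)=\frac14\sqrt{1/2}\le r$. Under $\mu_{s'}$, it gives
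\[
\rho(x_s,1/2)=\frac14\sqrt{\frac12+\frac{\theta\langle s,s'\rangle}{2d}} .
\]
This is at most $r$ for $s\ne s'$. For $s=s'$ it is at least $r+\theta/32=r+\varepsilon$, because the square root has derivative at least $1/2$ on $(0,1]$. Lemma \ref{lem:test} yields $1024\varepsilon^2k\ge d/8-\ln4\ge(d-12)/8$. \qed
\end{proof}

\section{Conclusion}
We have shown that one quantity, the invalidation distance, determines the robustness of a counterfactual under generally-occurring model change: the worst-case probability of invalidation is exactly $\Pi(\rho(x,1/2))$. The guarantee of Xu and Wu follows in a stronger form, and its factor $\kappa$ is explained by duality. In the case study, we found the minimax order of the number of unlabeled samples needed to certify all counterfactuals against data-dependent updates. It is independent of the dimension for the $\ell_1$, $\ell_2$ and Mahalanobis norms.

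\textbf{Future Work.}
Theorem \ref{thm:main} is optimal over all Lipschitz updates. Where data are sparse, as is common in high dimension, the invalidation distance is small, and a useful guarantee then requires a narrower class of updates. Finding the exact guarantee for such classes is a natural next step. The constant in Theorem \ref{thm:upper}, unlike those in Theorem \ref{thm:main}, is too large for practical use, and we have not tried to optimize it. Finally, our results take $\gamma$, $\delta$ and $\nu$ as given, as does \cite{xuwu}, and estimating them for a specific training procedure is a separate problem.

\end{document}
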